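# Imitation Learning from Imperfect Trajectories with a Horizon-Free Number of Confidence Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence scores let imitation learning (IL) use demonstrations of mixed quality, but every score costs human effort. We determine how many are needed when the unlabeled demonstrations are whole trajectories. Suppose that a fraction $\alpha$ of them come from the expert, and that the confidence and the reward at each of $H$ steps lie in classes of size $2^d$, with no relation assumed between steps. With $O(d/(\alpha\varepsilon^2))$ unlabeled trajectories, the minimax number of scored state-action pairs for per-step error $\varepsilon$ is $\Theta\big(\frac{d}{\alpha\varepsilon}\min\{H,1/\varepsilon\}\big)$ in total. This number stops growing with the horizon, so almost all steps of a long task need no score. With independent unlabeled pairs, it is linear in $H$. We also determine the minimax rate for hard labels and give computationally efficient horizon-free methods.

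## 1 Introduction

Imitation learning (IL) replaces a hand-designed reward by examples of good behavior (Abbeel and Ng, 2004; Ho and Ermon, 2016). Large collections of examples usually mix expert and non-expert behavior, and imitating the mixture reproduces its mistakes.

Wu et al. (2019) proposed to annotate a few state-action pairs with a *confidence score*, the posterior probability that the pair came from the expert. Their methods, 2IWIL and IC-GAIL, combine these scores with unlabeled pairs, and their experiments suggest that a small scored portion is enough. Their theory does not explain this. Both of their estimation error bounds contain the complexity of the entire model at the *scored* sample size, however much unlabeled data is available.

The gap matters most in long tasks, where different stages call for different judgments. If each of $H$ steps has its own confidence function, it seems that each step needs its own scores. We prove that this is true when the unlabeled data are independent pairs.

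Demonstrations, however, are recorded as trajectories. Every pair in a trajectory has the same demonstrator, so $n$ trajectories contain $nH$ pairs but only $n$ unknown labels. The $H$ confidence functions are conditional expectations of one hidden bit. We show that this fact alone removes the horizon from the annotation cost. It requires no mixing, parameter sharing, or separation between demonstrators.

**Table 1.** Minimax number of annotated pairs for small error $\varepsilon$, up to universal constants, given enough unlabeled data.

| Annotation | Unlabeled pairs | Unlabeled trajectories |
|---|---|---|
| Confidence scores | $\dfrac{dH}{\alpha\varepsilon}$ | $\dfrac{d}{\alpha\varepsilon}\min\Big\{H,\dfrac1\varepsilon\Big\}$ |
| Hard labels | $\dfrac{dH}{\alpha\varepsilon^2}$ | $\dfrac{d}{\alpha\varepsilon^2}\min\Big\{H,\dfrac{\log(1/\alpha)}{\varepsilon^2}\Big\}$ |

Two methods attain the horizon-free rates. *Trajectory-coupled importance weighting* (TC-IW) recovers all $H$ confidence functions and then reweights the data. *Trajectory subset selection* (TSS) needs no confidence model and is optimal for hard labels. The main technical step is an inequality that bounds a Rademacher average by the area under a learning curve, with no logarithmic loss.

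## 2 Related work

This section reviews work on imperfect demonstrations and on semi-supervised learning, and credits the tools that we use.

### 2.1 Learning from imperfect demonstrations

Our annotation model is that of Wu et al. (2019). Later methods learn the confidence jointly with the policy (Zhang et al., 2021) or propagate discriminator scores along trajectories (Yan et al., 2023). Li et al. (2023) showed that their importance-weighted cloning with supplementary data reduces to ordinary cloning in the tabular case, because a table cannot extrapolate. Our tabular method extrapolates through shared trajectories.

Sharp rates are known for clean demonstrations (Rajaraman et al., 2020; Foster et al., 2024), and noisy experts have been studied recently (Sriraman et al., 2026). These results count trajectories, each of which supplies $H$ supervised pairs. Li and Zhang (2025) count single annotations from an interactive expert. Their bound scales with the log-size of the policy class, which is linear in $H$ when each step has its own class. We know of no earlier bound for unrelated per-step classes in which the total number of annotated pairs is independent of $H$.

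### 2.2 Semi-supervised learning with several views

The steps of a trajectory can be regarded as views of one labeled object. Standard multi-view guarantees assume that the views are conditionally independent or nearly sufficient for the label (Blum and Mitchell, 1998; Kakade and Foster, 2007; Sridharan and Kakade, 2008). We assume neither.

Zhai et al. (2024) use the fact that the range of a conditional expectation operator is a kernel space whose trace is governed by a $\chi^2$-divergence. Our tabular result rests on the same idea. The general result does not, since this trace can be infinite.

### 2.3 Information-theoretic tools

We use mutual-information bounds and their chained form (Russo and Zou, 2016; Asadi et al., 2018), and couplings by posterior resampling (see Liu, 2025). Zadik (2026) relates Gaussian width to the integrated error of estimating a vector from noisy observations of itself. Our Lemma 4.4 instead observes a different vector, whose relation to the first is arbitrary. Its proof uses the predictive information of Bialek et al. (2001).

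Lemma 4.3 adapts the cumulative risk bound for Bayes mixtures (Yang and Barron, 1999; Atar and Weissman, 2012). TSS combines enumeration of labelings (Hopkins et al., 2022) with minimum-distance selection (Yatracos, 1985).

## 3 Background

This section fixes notation for decision processes and occupancy matching. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm.

### 3.1 Episodic decision processes

We consider a Markov decision process (MDP) with horizon $H$ and arbitrary measurable state and action spaces. Let $\mathcal X_h$ be the set of state-action pairs at step $h$, and let $\mathcal X$ be the disjoint union of these sets. Policies may be randomized and history-dependent.

The normalized occupancy measure $p_\pi$ is the law of the pair that $\pi$ visits at a uniformly random step. For a reward $f:\mathcal X\to[0,1]$, the per-step return is $p_\pi(f)=\int f\,dp_\pi$.

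### 3.2 Occupancy measure matching

Let $\mathcal F=\prod_h\mathcal F_h$ be a class of rewards, where $\mathcal F_h$ consists of functions $\mathcal X_h\to[0,1]$. For an expert with occupancy measure $p_{\rm opt}$, define
$$\|q\|_{\mathcal F}=\max_{f\in\mathcal F}|q(f)|,\qquad \mathrm{Gap}(\pi)=\|p_\pi-p_{\rm opt}\|_{\mathcal F}\le 1 .$$
Given an estimate $\hat q$ of $p_{\rm opt}$, the *matching policy* $\hat\pi$ minimizes $\|p_\pi-\hat q\|_{\mathcal F}$. The triangle inequality gives
$$\mathrm{Gap}(\hat\pi)\le 2\|\hat q-p_{\rm opt}\|_{\mathcal F}.\tag{1}$$
If the minimum is not attained, a near-minimizer adds an arbitrarily small term. We take the dynamics to be known, and use them only in this step.

## 4 Imitation learning with confidence and unlabeled trajectories

We first state the minimax theorem and then present the two methods behind its upper bounds. Proofs are in Appendices A and B.

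### 4.1 Problem setting

A demonstration is generated by drawing a hidden label $y\sim\mathrm{Bernoulli}(\alpha)$, where $\alpha\in(0,1/2]$ is known. The expert acts for the whole episode if $y=1$. Otherwise an arbitrary non-expert policy acts, which may itself be a mixture. Put
$$p=\alpha p_{\rm opt}+(1-\alpha)p_{\rm non},\qquad r(x)=\Pr(y=1\mid x_h=x)\quad(x\in\mathcal X_h).$$
Then $r\,dp=\alpha\,dp_{\rm opt}$. The learner receives two independent datasets:

- $\mathcal D_{\rm u}$ contains $n$ independent trajectories $(x_{i,1},\dots,x_{i,H})$. Their labels $y_i^*$ are hidden.
- $\mathcal D_{\rm c}$ contains $m$ i.i.d. annotated pairs $(x_j,\tilde r_j)$, with $x_j\sim p$ and $\tilde r_j\in[0,1]$.

The annotations are *confidence scores* if $\tilde r_j=r(x_j)$, and *hard labels* if $\tilde r_j\sim\mathrm{Bernoulli}(r(x_j))$. In general we write $\eta=\mathbb E|\tilde r_j-r(x_j)|$. The annotator never sees more than one pair at a time.

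We assume that the restriction of $r$ to $\mathcal X_h$ belongs to a known class $\mathcal G_h$ of $[0,1]$-valued functions. We also assume that $|\mathcal G_h|,|\mathcal F_h|\le2^d$ for an integer $d\ge1$.

Let $\mathfrak M_{\rm conf}$ and $\mathfrak M_{\rm hard}$ be the minimax values of $\mathbb E\,\mathrm{Gap}(\hat\pi)$ for the two kinds of annotation. The worst case is taken over MDPs and classes, which the learner knows, and over demonstrators satisfying these assumptions, which it does not.

**Theorem 4.1 (minimax rates).** *For all $d,H,n\ge1$, $\alpha\in(0,1/2]$ and $1\le m\le nH$,*
$$\mathfrak M_{\rm conf}\asymp\min\left\{1,\ \sqrt{\frac d{\alpha n}}+\min\left\{\sqrt{\frac d{\alpha m}},\ \frac{dH}{\alpha m}\right\}\right\},$$
$$\mathfrak M_{\rm hard}\asymp\min\left\{1,\ \sqrt{\frac d{\alpha n}}+\min\left\{\Big(\frac{d\log(1/\alpha)}{\alpha m}\Big)^{1/4},\ \sqrt{\frac{dH}{\alpha m}}\right\}\right\}.$$

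The condition $m\le nH$ says that annotated pairs do not outnumber unlabeled ones. It is used only for the lower bound in $n$. The two terms containing $H$ come from standard estimators, so we concentrate on the others.

### 4.2 Trajectory-coupled importance weighting

Like 2IWIL, our first method predicts confidence and then reweights. It prefers predictions that *could be learned quickly from some labeling of the trajectories*, with the same labeling used at every step.

Assume $n\ge3$ and let $k=\min\{m,\lfloor n/3\rfloor\}$. Let $\mathcal D^1$ consist of the first $k$ trajectories.

To measure learning speed, we reveal a labeling gradually. For $y\in\{0,1\}^k$ and $\beta\in(0,1)$, the *exposed set* $Z_\beta(y)$ contains each index with $y_i=0$ independently with probability $1-\beta$, and no other index. Given $Z\subseteq[k]$, define the posterior mean classifier on $\mathcal X_h$ by
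$$\bar g_{\beta,Z}=\frac{\sum_{g\in\mathcal G_h}L(g)\,g}{\sum_{g\in\mathcal G_h}L(g)},\qquad
L(g)=\prod_{i\in Z}\big(1-g(x_{i,h})\big)\prod_{i\notin Z}\big(\beta+(1-\beta)g(x_{i,h})\big),\tag{2}$$
with $0/0=0$. Removing the exposed trajectories changes a confidence $z$ into
$$u_\beta(z)=\frac{z}{z+\beta(1-z)} .$$
We apply $u_\beta$ to vectors coordinatewise.

Now take $k$ annotated pairs $x_1,\dots,x_k$ and $k$ further pairs $x_{k+1},\dots,x_{2k}$. For candidate confidences $v\in[0,1]^{2k}$, the area under the learning curve is
$$\Lambda(v,y)=\frac1k\sum_{j=1}^{2k}\int_0^1\mathbb E_{Z=Z_\beta(y)}\Big[\big(u_\beta(v_j)-u_\beta(\bar g_{\beta,Z}(x_j))\big)^2\Big]d\beta .$$
Let $\lambda=\sqrt{\alpha k/d}$, and let $C_0$ be the constant of Lemma 4.4 below. We solve
$$\hat v\in\arg\min_{v\in[0,1]^{2k}}\ \frac1k\sum_{j=1}^k|v_j-\tilde r_j|+\Psi(v),\tag{3}$$
where
$$\Psi(v)=C_0\min_{y\in\{0,1\}^k}\Big\{\lambda\Lambda(v,y)+\frac{\|v\|_1+\|y\|_1}{\lambda k}\Big\}.$$

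**Algorithm 1 (TC-IW).**

1. Split $\mathcal D_{\rm u}$ into $\mathcal D^1$ and $\mathcal D^2$, each of size $k$, and the remainder $\mathcal D^3$.
2. Obtain $x_{k+1},\dots,x_{2k}$ by taking one uniformly random step from each trajectory in $\mathcal D^2$.
3. To evaluate $\hat r(x)$, draw $J$ uniformly from $\{k+1,\dots,2k\}$. Solve Eq. (3) with $x$ in place of $x_J$, and return $\hat v_J$.
4. Return the matching policy for
$$\hat q(f)=\frac1{\alpha H|\mathcal D^3|}\sum_{i\in\mathcal D^3}\sum_{h=1}^H\hat r(x_{i,h})f(x_{i,h}).\tag{4}$$

#### 4.2.1 Theoretical analysis

The next theorem is the core of the paper.

**Theorem 4.2 (horizon-free recovery of confidence).** *For an independent pair $x\sim p$, Algorithm 1 satisfies*
$$\mathbb E|\hat r(x)-r(x)|\le2\eta+7C_0\sqrt{\frac{\alpha d}{k}} .$$
*Consequently,*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\lesssim\frac\eta\alpha+\sqrt{\frac d{\alpha m}}+\sqrt{\frac d{\alpha n}} .$$

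The proof has two parts. First, the true confidence has a small penalty.

**Lemma 4.3 (learning curve).** *Let $y^*$ be the labels of $\mathcal D^1$, let $Z=Z_\beta(y^*)$, and let $x\sim p$ be independent. Then*
$$\int_0^1\mathbb E\Big[\big(u_\beta(r(x))-u_\beta(\bar g_{\beta,Z}(x))\big)^2\Big]d\beta\le\frac{2d}k .$$

Second, vectors with a small penalty cannot fit random signs.

**Lemma 4.4 (learning curves bound Rademacher averages).** *Let $\sigma$ be uniform on $\{\pm1\}^k$. Let $V\in[0,1]^k$ and $Y\in\{0,1\}^k$ be arbitrary functions of $\sigma$. Define*
$$M(\beta)=\mathbb E\big\|u_\beta(V)-\mathbb E[u_\beta(V)\mid Z_\beta(Y)]\big\|^2,\qquad \mathsf A=\int_0^1M(\beta)\,d\beta .$$
*There is a universal constant $C_0$ such that*
$$\mathbb E\langle\sigma,V\rangle\le C_0\sqrt{\mathsf A\cdot\mathbb E\big(\|V\|_1+\|Y\|_1\big)} .$$

The proof chains over exposure levels. Charging each level for all the information that it reveals would lose a logarithm. We charge only for the information shared by two independent exposures, and these charges telescope.

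#### 4.2.2 Efficient implementations

Solving Eq. (3) directly takes exponential time. In tabular problems, a convex program attains the same rate with no confidence model.

Suppose that $|\mathcal X_h|\le K$. Let $N(x)$ be the number of trajectories through $x$. Let $\phi(x)\in\mathbb R^n$ have entry $1/(N(x)+1)$ on these trajectories and zero elsewhere.

**Proposition 4.5 (tabular case).** *Let $\lambda'=n^{-1}\sqrt{K/(\alpha m)}$, and let $\hat y$ minimize*
$$\frac1m\sum_{j=1}^m|\langle\phi(x_j),y\rangle-\tilde r_j|+\lambda'\|y\|^2$$
*over $\mathbb R^n$. Then $\hat r(x)=\langle\phi(x),\hat y\rangle$ satisfies*
$$\mathbb E|\hat r(x)-r(x)|\le2\eta+\sqrt{\alpha K/n}+2\sqrt{\alpha K/m}.$$

Use this $\hat r$ in Eq. (4) with a second batch of $n$ trajectories and $\mathcal F_h=\{0,1\}^{\mathcal X_h}$. Matching is then a linear program. With exact scores, this recovers $p_{\rm opt}$ to expected total variation $O\big(\sqrt{K/(\alpha\min\{m,n\})}\big)$ in polynomial time.

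For general classes, least-squares regression gives a slower horizon-free rate, provided that the scored pairs are taken from the trajectories. The following procedure resembles the Isotron (Kalai and Sastry, 2009).

**Algorithm 2.** Start from $y^1=0\in\mathbb R^n$. Let $g_h^t$ minimize $\sum_i(y_i^t-g(x_{i,h}))^2$ over $\mathcal G_h$, with a fixed rule for ties. For $t=1,\dots,m$:

1. Draw $(i,h)$ uniformly from $[n]\times[H]$ and request $r(x_{i,h})$.
2. Obtain $y^{t+1}$ by adding $\frac14\big(r(x_{i,h})-g_h^t(x_{i,h})\big)$ to coordinate $i$ of $y^t$.

Return $\hat r=(g^t_h)_{h\le H}$ for a uniformly random $t\in[m]$.

**Proposition 4.6 (regression oracle).** *Algorithm 2 uses $m+H$ least-squares fits and satisfies*
$$\mathbb E\,\frac1{nH}\sum_{i,h}\big(\hat r(x_{i,h})-r(x_{i,h})\big)^2\le\frac{16\alpha n}m+\frac{4d}n .$$

Taking $n\asymp\sqrt{dm/\alpha}$ and reweighting these same trajectories gives an expected gap of $O\big((d/(\alpha^3m))^{1/4}\big)$.

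### 4.3 Trajectory subset selection

Our second method selects trajectories directly and does not use the classes $\mathcal G_h$. It requires only that $\mathbb E[\tilde r_j\mid x_j]=r(x_j)$. Under this condition,
$$\tilde q(f)=\frac1{\alpha m}\sum_{j=1}^m\tilde r_jf(x_j)$$
is unbiased for $p_{\rm opt}(f)$. It need not be accurate on all of $\mathcal F$, but the trajectories identify a small subclass on which accuracy is enough.

**Algorithm 3 (TSS).**

1. Set $\ell=\log(3e/\alpha)$, $k=\lfloor\min\{\alpha n/2,\sqrt{\alpha md/\ell}\}\rfloor$ and $N=\lceil2k/\alpha\rceil$. If $k=0$, return any policy.
2. For each $k$-subset $B$ of the first $N$ trajectories, let $q_B$ be the empirical measure of its $kH$ pairs.
3. For every two subsets $B,B'$, choose a reward attaining $\|q_B-q_{B'}\|_{\mathcal F}$. Let $\mathcal F'$ be the set of chosen rewards.
4. Let $\hat B$ minimize $\|q_B-\tilde q\|_{\mathcal F'}$, and return the matching policy for $q_{\hat B}$.

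**Theorem 4.7.** *For unbiased annotations, Algorithm 3 satisfies*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\lesssim\sqrt{\frac d{\alpha n}}+\Big(\frac{d\log(1/\alpha)}{\alpha m}\Big)^{1/4}.$$

### 4.4 Discussion

**Value of trajectories.** Even when all their labels are revealed, $k$ trajectories give a worst-case gap of order $\sqrt{d/(\alpha k)}$ (see Proposition 5.3). TC-IW attains this with $O(k)$ unlabeled trajectories and $k$ scores. In this minimax sense, one score on one pair is worth the label of an entire trajectory.

**Value of confidence.** For fixed $\alpha$ and long horizons, the cost is $d/\varepsilon^2$ confidence scores or $d/\varepsilon^4$ hard labels. This supports the choice of soft annotations made by Wu et al. (2019).

**Scope of the model.** The recovery bound in Theorem 4.2 uses no property of MDPs. It holds for any $H$ views of a binary label, with arbitrary dependence between the views. It also extends to misspecified classes, and to the stationary discounted model of Wu et al.

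**Proposition 4.8.** *The recovery bound in Theorem 4.2 holds in each of the following settings.*

*(a) Each $\mathcal G_h$ is countable, has a prior $\nu_h$, and need not contain $r$. Here $d$ is any positive number with*
$$d\ge\frac1H\sum_h\inf_{g\in\mathcal G_h}\Big\{\log\frac1{\nu_h(g)}+(k+1)\,\mathbb E\,\mathrm{kl}\big(r(x_h)\,\|\,g(x_h)\big)\Big\},$$
*where $\mathrm{kl}$ is the Bernoulli relative entropy.*

*(b) Trajectories are infinite, $\mu_\tau=(1-\gamma)\sum_{t\ge0}\gamma^t\delta_{x_t}$, $p=\mathbb E\mu_\tau$ and $r=\alpha\,dp_{\rm opt}/dp$. The state-action space is partitioned into regions $\mathcal X_c$. On each region, $r$ belongs to a finite class $\mathcal G_c$, and $\mu_\tau(\mathcal X_c)\le b_c$ almost surely for a known $b_c>0$. Here $d$ is any positive number with $d\ge\sum_cb_c\log|\mathcal G_c|$.*

Appendix A.6 gives the corresponding changes to Eq. (2). In (b), the complexity of a region is multiplied by the largest fraction of time that a trajectory can spend there. The saving is therefore largest when a task passes through many different situations.

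## 5 Lower bounds

This section answers three questions. (1) *Can fewer annotations suffice?* (2) *Must the unlabeled data be trajectories?* (3) *Can fewer trajectories suffice?* Write $\mu=\alpha m/d$. The constructions, given in Appendix C, have three actions and at most $d+2$ states per step.

### 5.1 Number of annotations

**Proposition 5.1.** *Even if the law of the unlabeled trajectories is known, the minimax gap is*

- *$\gtrsim\min\{1,\ \mu^{-1/2},\ H/\mu\}$ with confidence scores;*
- *$\gtrsim\min\{1,\ (\log(1/\alpha)/\mu)^{1/4},\ \sqrt{H/\mu}\}$ with hard labels.*

In the first construction the expert is deterministic, Markov, and optimal for the reward that witnesses the gap. The second uses a history-dependent expert and the worst reward in $\mathcal F$.

### 5.2 Independent unlabeled pairs

**Proposition 5.2.** *Replace $\mathcal D_{\rm u}$ by any number of independent pairs from $p$, or by $p$ itself. Then the minimax gap is $\gtrsim\min\{1,H/\mu\}$ with confidence scores and $\gtrsim\min\{1,\sqrt{H/\mu}\}$ with hard labels.*

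Hence no method that receives only independent pairs can be horizon-free for these classes. This includes 2IWIL and IC-GAIL in their original data model.

### 5.3 Number of trajectories

**Proposition 5.3.** *If $m\le nH$, the minimax gap is $\gtrsim\min\{1,\sqrt{d/(\alpha n)}\}$ for both kinds of annotation, even when all trajectory labels are revealed.*

Propositions 5.1 and 5.3 together give the lower bounds in Theorem 4.1.

## 6 Conclusion

We determined, up to universal constants, the minimax rates for imitation from unlabeled imperfect trajectories and annotated pairs. Keeping trajectories intact replaces the horizon in the annotation cost by $\min\{H,1/\varepsilon\}$ for confidence scores, and by $\min\{H,\log(1/\alpha)/\varepsilon^2\}$ for hard labels.

Our guarantees concern per-step return and do not count the interaction needed to learn unknown dynamics. The horizon-free confidence rate is attained in polynomial time for tabular problems. Whether a regression oracle can attain it for general classes remains open.

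## A Proofs for TC-IW

We use two standard facts.

**Bernstein's maximal inequality.** Let $\psi_1,\dots,\psi_R$ take values in $[0,1]$ and have means at most $\alpha$. For $N$ i.i.d. observations $\omega_i$,
$$\mathbb E\max_{l\le R}\Big|\frac1N\sum_i\psi_l(\omega_i)-\mathbb E\psi_l\Big|\lesssim\sqrt{\frac{\alpha\log(2R)}N}+\frac{\log(2R)}N.\tag{5}$$

**Contraction with an offset** (Meir and Zhang, 2003). For independent uniform signs $\sigma_j$, 1-Lipschitz functions $\psi_j$, and arbitrary real functions $v_j$ and $c$ on an index set,
$$\mathbb E\sup_\theta\Big[\sum_j\sigma_j\psi_j(v_j(\theta))-c(\theta)\Big]\le\mathbb E\sup_\theta\Big[\sum_j\sigma_jv_j(\theta)-c(\theta)\Big].\tag{6}$$

### A.1 Proof of Lemma 4.3

Condition on $x\in\mathcal X_h$. Regard $x$ as a $(k+1)$-th observation at step $h$, with its own label, and condition on all $k+1$ pairs at that step. Write $g_i$ for the value of $g$ at pair $i$, and put $\kappa=1-\beta$.

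Let $Q_g$ be the law of a subset of $[k+1]$ that contains each $i$ independently with probability $\kappa(1-g_i)$. The labels are conditionally independent with means $r_i$, so the exposed set has law $Q=Q_r$. Let $\bar Q$ be the average of $Q_g$ over $\mathcal G_h$. Since $\bar Q\ge Q/|\mathcal G_h|$,
$$0\le F(\kappa):=\mathrm{KL}(Q\|\bar Q)\le\log|\mathcal G_h|.\tag{7}$$

The supports of $Q$ and $\bar Q$ are closed under taking subsets and do not depend on $\kappa\in(0,1)$. Write $Z+i$ for $Z\cup\{i\}$. For a fixed function $\psi$ and $P=Q_g$, differentiating the product gives
$$\kappa\frac d{d\kappa}\sum_ZP(Z)\psi(Z)=\sum_Z\sum_{i\notin Z}P(Z+i)\big[\psi(Z+i)-\psi(Z)\big].$$
By linearity this also holds for $P=\bar Q$.

Let $\varphi=Q/\bar Q$ on the support of $Q$, and $\varphi=0$ elsewhere. Then $F'=\sum Q'\log\varphi-\sum\bar Q'\varphi$, where both sums run over the support of $Q$. Applying the last display to each sum gives
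$$\kappa F'(\kappa)=\sum_{Z:\,Q(Z)>0}Q(Z)\sum_{i\notin Z}\Big(\xi\log\frac\xi\zeta-\xi+\zeta\Big),\qquad
\xi=\frac{Q(Z+i)}{Q(Z)},\quad\zeta=\frac{\bar Q(Z+i)}{\bar Q(Z)}.$$
If $\zeta=0$, then $\xi=0$ and the summand is zero.

Let $\bar g_i$ be the value at pair $i$ of the classifier (2) computed from the other $k$ pairs and $Z\setminus\{i\}$. Separating the $i$-th factor of each product gives
$$\xi=\frac\kappa\beta\big(1-u_\beta(r_i)\big),\qquad\zeta=\frac\kappa\beta\big(1-u_\beta(\bar g_i)\big).$$
Both numbers are at most $\kappa/\beta$. Moreover, $\xi\log(\xi/\zeta)-\xi+\zeta\ge(\xi-\zeta)^2/(2\max\{\xi,\zeta\})$. Therefore
$$F'(\kappa)\ge\frac1{2\beta}\sum_i\mathbb E\Big[\mathbf 1\{i\notin Z\}\big(u_\beta(r_i)-u_\beta(\bar g_i)\big)^2\Big]\ge\frac12\sum_i\mathbb E\Big[\big(u_\beta(r_i)-u_\beta(\bar g_i)\big)^2\Big].$$
The last step holds because the event $i\notin Z$ has probability at least $\beta$ and is independent of $\bar g_i$.

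Integrate over $\kappa$, use Eq. (7), and average over the pairs. By exchangeability, the $k+1$ summands have equal expected integrals. Each is therefore at most $2\log|\mathcal G_h|/(k+1)$. Averaging over $h$ completes the proof. ∎

### A.2 Proof of Lemma 4.4

Direct calculation shows that $u_\beta$ is $(1/\beta)$-Lipschitz on $[0,1]$, that it decreases with $\beta$, and that
$$u_\beta\circ u_{\beta'}=u_{\beta\beta'},\qquad\beta u_\beta-\beta'u_{\beta'}=(\beta-\beta')\,u_\beta u_{\beta'}.\tag{8}$$

We also use the following bound. For any finite-valued vector $W$ coupled with $\sigma$,
$$|\mathbb E\langle\sigma,W\rangle|\le\sqrt{2I(\sigma;W)\,\mathbb E\|W\|^2}.\tag{9}$$
Indeed, $\exp(t\langle\sigma,W\rangle-t^2\|W\|^2/2)$ has mean at most one under the product of the marginals. The variational formula for relative entropy gives $t\,\mathbb E\langle\sigma,W\rangle-t^2\mathbb E\|W\|^2/2\le I(\sigma;W)$. Optimizing over $t\in\mathbb R$ proves Eq. (9).

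**Step 1: a grid of exposure levels.** For $j\in\mathbb Z$, let $t_j=2^j$ if $j\le0$, and $t_j=j+1$ if $j\ge0$. Put
$$\beta_j=2^{-t_j},\qquad w_j=\beta_{j-1}-\beta_j,\qquad u_j=u_{\beta_j},\qquad M_j=M(\beta_j).$$
Then $\beta_j\ge\beta_{j-1}/2$, $w_j\asymp2^{-|j|}$ and $2^j\beta_j^2\le2^{-|j|}$.

Let $\beta\in[\beta_j,\beta_{j-1}]$. The set $Z_\beta$ can be generated from $Z_{\beta_j}$ by deleting elements independently. By Eq. (8), $u_j$ is a 2-Lipschitz function of $u_\beta$. Hence $M_j\le4M(\beta)$. Integrating over each interval and summing gives
$$\sum_j2^{-|j|}M_j\lesssim\mathsf A.\tag{10}$$

**Step 2: replicas.** For each $j$, run the Markov chain
$$\sigma\to Z\to\sigma'\to Z'\to\sigma''.$$
Here $Z$ and $Z'$ are fresh exposures at level $\beta_j$ of $Y(\sigma)$ and $Y(\sigma')$. The vectors $\sigma'$ and $\sigma''$ are drawn from the posterior of $\sigma$ given one exposure, evaluated at $Z$ and $Z'$ respectively. The chains for different $j$ are conditionally independent given $\sigma$.

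Set $V_j=V(\sigma'')$, which has the same law as $V$. The vectors $\sigma$ and $\sigma'$ are i.i.d. given $Z$, and $\sigma'$ and $\sigma''$ are i.i.d. given $Z'$. Each resampling therefore moves $u_j(V)$ by $2M_j$ in mean square. The triangle inequality and data processing give
$$\mathbb E\|u_j(V_j)-u_j(V)\|^2\le8M_j,\qquad I(\sigma;V_j)\le I_j:=I(Z;Z').\tag{11}$$

**Step 3: the information telescopes.** Let $\mathcal I(t)=I(\sigma;Z_{2^{-t}}(Y))$. The relative entropy of the law of $Z_\beta(y)$ with respect to that of $Z_\beta(0)$ is $\|y\|_1\log(1/\beta)$. Thus $\mathcal I(t)\le t\,\mathbb E\|Y\|_1$.

Given $\sigma'$, the sets $Z$ and $Z'$ are independent exposures at level $\beta_j$. Their union is an exposure at level $\beta_j^2$. Consequently
$$I_j=I(\sigma';Z)+I(\sigma';Z')-I(\sigma';Z,Z')\le2\mathcal I(t_j)-\mathcal I(2t_j).$$
For every $T\ge0$, it follows that
$$\sum_{j=-T}^02^{-j}I_j\le2\sum_{j=-T}^0\Big(\frac{\mathcal I(2^j)}{2^j}-\frac{\mathcal I(2^{j+1})}{2^{j+1}}\Big)\le2\,\mathbb E\|Y\|_1 .$$
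For $j\ge1$ we have $I_j\le2(j+1)\mathbb E\|Y\|_1$. Combining the two ranges,
$$\sum_j2^{-j}I_j\lesssim\mathbb E\|Y\|_1.\tag{12}$$

**Step 4: decomposition.** Let $\Phi_j=\beta_ju_j$. By Eq. (8),
$$\Delta_j:=\Phi_j-\Phi_{j+1}=w_{j+1}u_ju_{j+1}.$$
Uniformly on $[0,1]$, $\Phi_j$ tends to the identity as $j\to-\infty$ and to zero as $j\to\infty$. Define
$$R_j=\Delta_j(V)-\Delta_j(V_j),\qquad W_j=\Phi_j(V_j)-\Phi_j(V_{j-1}).$$
Summation by parts gives
$$\Phi_{-T}(V)-\Phi_{T+1}(V)=\sum_{j=-T}^TR_j+\sum_{j=-T+1}^TW_j+\Phi_{-T}(V_{-T})-\Phi_{T+1}(V_T).$$
By Eqs. (9), (11) and (12), $|\mathbb E\langle\sigma,\Phi_{-T}(V_{-T})\rangle|\le\sqrt{2kI_{-T}}\to0$. Letting $T\to\infty$ yields
$$\mathbb E\langle\sigma,V\rangle\le\sum_j|\mathbb E\langle\sigma,W_j\rangle|+\sum_j\mathbb E\|R_j\|_1.\tag{13}$$

**Step 5: the first sum.** Conditional independence gives $I(\sigma;W_j)\le I_j+I_{j-1}$. Since $u_j$ is a 2-Lipschitz function of $u_{j-1}$, Eq. (11) gives $\mathbb E\|W_j\|^2\lesssim\beta_j^2(M_j+M_{j-1})$. Apply Eq. (9), then Cauchy–Schwarz, then Eqs. (10) and (12):
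$$\sum_j|\mathbb E\langle\sigma,W_j\rangle|\lesssim\Big(\sum_j2^{-j}(I_j+I_{j-1})\Big)^{1/2}\Big(\sum_j2^j\beta_j^2(M_j+M_{j-1})\Big)^{1/2}\lesssim\sqrt{\mathsf A\,\mathbb E\|Y\|_1}.$$

**Step 6: the second sum.** Write $u_ju_{j+1}=\chi(u_j)$, where $\chi(z)=z\,u_{\beta_{j+1}/\beta_j}(z)$. Since $0\le\chi'(z)\le4z$, we have $|\chi(z)-\chi(z')|\le2|z-z'|(z+z')$. The vectors $V_j$ and $V$ have the same law, so Cauchy–Schwarz and Eq. (11) give
$$\mathbb E\|R_j\|_1\le4w_{j+1}\sqrt{8M_j\,\mathbb E\|u_j(V)\|^2}.$$
Moreover, $\sum_jw_{j+1}u_j(z)^2\le\sum_j\Delta_j(z)=z$. Another application of Cauchy–Schwarz, with Eq. (10), gives
$$\sum_j\mathbb E\|R_j\|_1\lesssim\sqrt{\mathsf A\,\mathbb E\|V\|_1}.$$
Substituting both sums into Eq. (13) proves the lemma. ∎

### A.3 Proof of Theorem 4.2

After $x\sim p$ is inserted, the $2k$ pairs are i.i.d. and independent of $\mathcal D^1$ and $J$. For the analysis, give the last $k$ pairs annotations from the same conditional law as the first $k$. Put $\rho_j=r(x_j)$ and
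$$\mathcal L(v)=\frac1k\sum_{j\le k}|v_j-\tilde r_j|,\qquad\mathcal L'(v)=\frac1k\sum_{j>k}|v_j-\tilde r_j|.$$
By the definition of $\hat v$,
$$\mathcal L'(\hat v)\le\mathcal L(\rho)+\Psi(\rho)+\sup_v\big[\mathcal L'(v)-\mathcal L(v)-\Psi(v)\big].\tag{14}$$

Swapping observations $j$ and $k+j$ preserves their joint law. The penalty is unchanged if the corresponding coordinates of $v$ are also swapped. Apply independent random swaps, split the supremum into its two halves, and use Eq. (6). The expected supremum in Eq. (14) is then at most
$$2\,\mathbb E\max_{v\in[0,1]^{2k}}\Big[\frac1k\sum_{j\le k}\sigma_jv_j-\frac12\Psi(v)\Big].\tag{15}$$

Fix the data. Let $v(\sigma)$ attain this maximum, and let $Y(\sigma)$ attain the minimum defining $\Psi(v(\sigma))$. Apply Lemma 4.4 with $V$ equal to the first $k$ coordinates of $v(\sigma)$. Conditional expectation minimizes mean squared error, and $u_\beta(\bar g_{\beta,Z}(x_j))$ is a function of $Z$. Hence $\mathsf A\le k\,\mathbb E_\sigma\Lambda(v,Y)$, and
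$$\frac1k\mathbb E_\sigma\langle\sigma,V\rangle\le C_0\sqrt{\mathbb E_\sigma\Lambda(v,Y)\cdot\frac{\mathbb E_\sigma(\|v\|_1+\|Y\|_1)}k}\le\frac12\mathbb E_\sigma\Psi(v).$$
The last step is the arithmetic-geometric mean inequality. Thus the quantity (15) is nonpositive.

Lemma 4.3 gives $\mathbb E\Lambda(\rho,y^*)\le4d/k$. Also $\mathbb E(\|\rho\|_1+\|y^*\|_1)=3\alpha k$. Therefore $\mathbb E\Psi(\rho)\le7C_0\sqrt{\alpha d/k}$. Since $\mathbb E\mathcal L(\rho)=\mathbb E\mathcal L'(\rho)=\eta$, Eq. (14) yields
$$\mathbb E|\hat r(x)-r(x)|=\mathbb E\,\frac1k\sum_{j>k}|\hat v_j-\rho_j|\le\mathbb E\mathcal L'(\hat v)+\eta\le2\eta+7C_0\sqrt{\alpha d/k}.$$

For the policy bound, replace $\hat r$ by $r$ in Eq. (4). The pairs of $\mathcal D^3$ are independent of the data defining $\hat r$, so this changes $\hat q$ by at most $\mathbb E|\hat r-r|/\alpha$ in expected $\mathcal F$-norm. Apply Eq. (5) at each step to the functions $rf$ with $f\in\mathcal F_h$, and average over steps. This gives
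$$\mathbb E\|\hat q-p_{\rm opt}\|_{\mathcal F}\lesssim\frac{\mathbb E|\hat r-r|}\alpha+\sqrt{\frac d{\alpha n}}+\frac d{\alpha n}.\tag{16}$$
Now use Eq. (1). The last term can be dropped because the gap is at most one. ∎

### A.4 Proof of Proposition 4.5

Let $p_h$ be the law of the pair at step $h$. For $x\in\mathcal X_h$, the count $N(x)$ is binomial, so $\mathbb E[1/(N(x)+1)]\le1/(np_h(x))$. Averaging over $x\sim p$ gives
$$\mathbb E\|\phi(x)\|^2\le\mathbb E\frac1{N(x)+1}\le\frac Kn.$$

Given $x$ and $N(x)=N$, the labels of the trajectories through $x$ are independent with mean $r=r(x)$. The mean squared error of $\langle\phi(x),y^*\rangle$ is therefore
$$\frac{Nr(1-r)+r^2}{(N+1)^2}\le\frac r{N+1}.$$
By Cauchy–Schwarz, $\mathbb E|\langle\phi(x),y^*\rangle-r(x)|\le\sqrt{\alpha K/n}$.

Condition on $\mathcal D_{\rm u}$. Let $\mathcal L$ and $\mathcal L_m$ be the population and empirical absolute losses. Symmetrization and Eq. (6) give
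$$\mathbb E\sup_y\big[\mathcal L(y)-\mathcal L_m(y)-\lambda'\|y\|^2\big]\le\frac1{\lambda'}\mathbb E\Big\|\frac1m\sum_j\sigma_j\phi(x_j)\Big\|^2.$$
Averaged over $\mathcal D_{\rm u}$, the right side is at most $K/(\lambda'mn)$.

Compare $\hat y$ with $y^*$, which is independent of $\mathcal D_{\rm c}$ and has $\mathbb E\|y^*\|^2=\alpha n$. We obtain
$$\mathbb E\mathcal L(\hat y)\le\eta+\sqrt{\alpha K/n}+\lambda'\alpha n+\frac K{\lambda'mn}.$$
Substitute $\lambda'$ and use $\mathbb E|\hat r-r|\le\mathbb E\mathcal L(\hat y)+\eta$. ∎

### A.5 Proof of Proposition 4.6

Identify each function on $\mathcal X_h$ with its vector of values on the $n$ trajectories, and write $r_h$ for the vector of $r$. Define
$$\Gamma_h=\max_{g\in\mathcal G_h}\Big\{\langle g-r_h,y^*-r_h\rangle-\frac14\|g-r_h\|^2\Big\}.$$
Conditionally on the pairs at step $h$, Hoeffding's lemma gives $\mathbb Ee^{2\Gamma_h}\le|\mathcal G_h|$. Hence $\mathbb E\Gamma_h\le d/2$.

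Let $e_h^t=g_h^t-r_h$. Least-squares optimality gives $\langle e_h^t,y^t-r_h\rangle\ge\frac12\|e_h^t\|^2$. It follows that $\langle e_h^t,y^t-y^*\rangle\ge\frac14\|e_h^t\|^2-\Gamma_h$. Averaging over the pair drawn in round $t$,
$$\begin{aligned}
\mathbb E_t\|y^{t+1}-y^*\|^2-\|y^t-y^*\|^2&=\frac1{nH}\sum_h\Big(\frac1{16}\|e_h^t\|^2-\frac12\langle e_h^t,y^t-y^*\rangle\Big)\\
&\le\frac1{nH}\sum_h\Big(\frac{\Gamma_h}2-\frac{\|e_h^t\|^2}{16}\Big).
\end{aligned}$$
Take expectations, sum over $t$, and use $\mathbb E\|y^1-y^*\|^2=\alpha n$. ∎

### A.6 Proof of Proposition 4.8

The confidence classes enter the recovery bound only through Lemma 4.3, so it suffices to extend that lemma.

(a) Use the weights $\nu_h(g)L(g)$ in Eq. (2), and set $\bar Q=\sum_g\nu_h(g)Q_g$. For each $g$, the inequality $\bar Q\ge\nu_h(g)Q_g$ and data processing give
$$F(\kappa)\le\log\frac1{\nu_h(g)}+\sum_{i\le k+1}\mathrm{kl}(r_i\|g_i).$$
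For some $g$ the right side is almost surely finite, so the support of $\bar Q$ contains that of $Q$. Use this bound in place of Eq. (7), take expectations, and minimize over $g$.

(b) Draw each additional pair in Algorithm 1 from the measure $\mu_\tau$ of its trajectory. For each trajectory $i$ of $\mathcal D^1$ and each region $c$, draw $x_{i,c}$ from the subprobability measure $\mu_{\tau_i}|_{\mathcal X_c}/b_c$. With the remaining probability, declare it missing. Use the non-missing pairs in Eq. (2).

On $\mathcal X_c$, the pair $x_{i,c}$ has law $p/b_c$, and $\Pr(y_i^*=1\mid x_{i,c})=r(x_{i,c})$. Apply the argument of Appendix A.1 to the non-missing pairs among $k+1$ independent copies. By exchangeability, region $c$ contributes at most $2b_c\log|\mathcal G_c|/(k+1)$ to the integral in Lemma 4.3. Summing over $c$ completes the proof. ∎

## B Proofs for TSS and the minimax upper bounds

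### B.1 Proof of Theorem 4.7

We may assume that $d\le\alpha n/2$ and $d\ell\le\alpha m$, since otherwise the claim follows from $\mathrm{Gap}\le1$. Then $k\ge1$ and $N\le\min\{n,3k/\alpha\}$.

For every $B$, the definitions of $\mathcal F'$ and $\hat B$ give
$$\|q_{\hat B}-q_B\|_{\mathcal F}=\|q_{\hat B}-q_B\|_{\mathcal F'}\le2\|q_B-\tilde q\|_{\mathcal F'}.$$
Hence
$$\|q_{\hat B}-p_{\rm opt}\|_{\mathcal F}\le3\min_B\|q_B-p_{\rm opt}\|_{\mathcal F}+2\|\tilde q-p_{\rm opt}\|_{\mathcal F'}.$$

By the Chernoff bound, the first $N$ trajectories contain at least $k$ expert trajectories with probability at least $1-e^{-k/4}$. Given the labels, the first $k$ of these are independent expert rollouts. Hoeffding's maximal inequality at each step bounds the expected minimum by $O(\sqrt{d/k})+e^{-k/4}=O(\sqrt{d/k})$.

The class $\mathcal F'$ is independent of $\mathcal D_{\rm c}$, and $\log|\mathcal F'|\le2\log\binom Nk\le2k\ell$. Our assumptions give $k\ell\le\alpha m$. By Eq. (5), the expected second term is $O(\sqrt{k\ell/(\alpha m)})$. Substitute $k$, note that $\ell\asymp\log(1/\alpha)$, and use Eq. (1). ∎

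### B.2 Proof of the upper bounds in Theorem 4.1

If $n<3$, the bounds follow from $\mathrm{Gap}\le1$. Otherwise, Theorems 4.2 and 4.7 give the horizon-free terms. It remains to obtain the terms containing $H$.

With confidence scores, choose any $\hat r\in\prod_h\mathcal G_h$ that agrees with all $m$ scores. A union bound gives $\Pr\big(p(\hat r\ne r)>t\big)\le2^{dH}e^{-mt}$. Thus $\mathbb E|\hat r-r|\le(dH+1)/m$, and Eq. (16) applies.

With hard labels, match $\tilde q$ directly and apply Eq. (5) with $R\le2^{dH}$. This gives an expected gap of $O(\sqrt{dH/(\alpha m)})$.

The learner uses whichever method has the smaller bound. These last two estimators also work with sufficiently many independent unlabeled pairs, which gives the remaining upper bounds in Table 1. ∎

## C Proofs of the lower bounds

All constructions use actions $\{-1,0,1\}$ and transitions that ignore the action. There are $d$ *active* states and at most two *idle* states.

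For an integer $T\le H$, divide the first $TL$ steps into $T$ blocks of length $L=\lfloor H/T\rfloor\ge H/(2T)$. Draw $\theta$ uniformly from $\{\pm1\}^{T\times d}$. Every demonstrator plays $0$ in idle states and after the last block.

The class $\mathcal F_h$ consists of the $2^d$ rewards $\mathbf 1\{s\text{ is active},\ a=\vartheta_s\}$ with $\vartheta\in\{\pm1\}^d$. In each construction, the confidence in block $t$ depends on $\theta$ only through row $t$. We let $\mathcal G_h$ be the resulting class of at most $2^d$ functions. The MDP and the classes do not depend on $\theta$.

### C.1 Proof of Propositions 5.1 and 5.2 for confidence scores

In active state $s$ during block $t$, the expert plays $\theta_{t,s}$. A second demonstrator, also of weight $\alpha$, plays $-\theta_{t,s}$. A third, of weight $1-2\alpha$, always plays $0$. Thus $r=\mathbf 1\{a=\theta_{t,s}\}$ in active states, and $r=\alpha$ in idle states. The expert is optimal for the reward that pays for $a=\theta_{t,s}$.

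**Trajectories.** With probability $q$, choose $(t,s)$ uniformly from $[T]\times[d]$. The episode occupies state $s$ during block $t$ and is idle at all other times. With probability $1-q$ it is always idle. This is a Markov chain with two idle states, "before" and "after".

Given $(t,s)$, the action is constant during the block. It equals $+1$, $-1$ or $0$ with probabilities $\alpha$, $\alpha$ and $1-2\alpha$. The law of an unlabeled trajectory therefore does not depend on $\theta$.

A score depends on $\theta_{t,s}$ only if its pair lies in block $t$, has state $s$, and has a nonzero action. This event has probability
$$\frac LH\cdot\frac q{Td}\cdot2\alpha\le\frac{2\alpha q}{T^2d}.$$
Take $T=\min\{H,\lceil2\sqrt\mu\rceil\}$ and $q=\min\{1,T^2/(4\mu)\}$. For each $(t,s)$, with probability at least $1/2$ no such pair is scored, and then $\theta_{t,s}$ remains uniform given the data.

The learner thus misses the rewarded action with probability at least $1/4$ in each active state. Its expected loss in return is at least $qL/(4H)\ge q/(8T)$. If $T=\lceil2\sqrt\mu\rceil$, then $q=1$ and the loss is $\gtrsim\min\{1,\mu^{-1/2}\}$. Otherwise $T=H<2\sqrt\mu$, and the loss is at least $H/(32\mu)$.

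**Independent pairs.** Take $T=H$. With probability $q$ the episode stays in one uniformly random active state throughout, and otherwise it stays idle. The marginal $p$ does not depend on $\theta$. A score depends on a given entry of $\theta$ with probability $2\alpha q/(Hd)$. With $q=\min\{1,H/(4\mu)\}$, the same argument gives an expected loss of at least $q/4$. ∎

### C.2 A testing bound

In the remaining constructions, the state is uniform on $[d]$ and never changes. At each step of block $t$, the expert plays $\theta_{t,s}$ with marginal probability $(1+\delta)/2$ and $-\theta_{t,s}$ otherwise, where $0<\delta\le1/2$.

**Claim.** *Suppose that the data laws of any two parameters differing in one entry have relative entropy at most $1/2$. Then every learner has $\mathbb E\,\mathrm{Gap}\ge\delta/16$.*

*Proof.* For each step $h$ in block $t$ and each state $s$, let $\hat\theta_{h,s}$ be the sign that $\hat\pi$ plays there with probability greater than $1/2$. If there is none, set $\hat\theta_{h,s}=1$. By Pinsker's inequality, neighboring data laws are within total variation $1/2$. Hence $\Pr(\hat\theta_{h,s}\ne\theta_{t,s})\ge1/4$.

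At each such $(h,s)$, reward the sign on which the expert's probability most exceeds the learner's. This excess is nonnegative, and it is at least $\delta/2$ when $\hat\theta_{h,s}\ne\theta_{t,s}$. If there are steps after the last block, we modify the MDP to move to an idle state there, so that they contribute nothing. The expected gap is at least $(TL/H)\,\delta/8\ge\delta/16$. ∎

### C.3 Proof of Propositions 5.1 and 5.2 for hard labels

**Trajectories.** Put
$$\ell_0=\lfloor\log_2(1/\alpha)\rfloor\ge1,\qquad G=\Big\lfloor\frac1{3\delta^2}\Big\rfloor\ge\frac1{6\delta^2},\qquad T=\min\{H,\ell_0G\}.$$
Let $U$ be uniform on $\{\pm1\}^T$. We first construct a law $P\le U/\alpha$ under which every coordinate has mean $\delta$.

Partition $[T]$ into at most $\ell_0$ groups of size at most $G$. For a group of size $g$, let $S$ be the sum of its coordinates. Hölder's inequality gives
$$\mathbb E_U|S|\ge\frac{(\mathbb E_US^2)^{3/2}}{(\mathbb E_US^4)^{1/2}}\ge\sqrt{g/3}\ge g\delta .$$
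Give this group the density $1+c\,\mathrm{sign}(S)$ with respect to the uniform law, where $c=g\delta/\mathbb E_U|S|\le1$. By symmetry, each of its coordinates has mean $\delta$. Let $P$ be the product over groups. Its density is at most $2^{\ell_0}\le1/\alpha$.

The expert draws $b\sim P$, and the non-expert draws $b\sim(U-\alpha P)/(1-\alpha)$. Both play $\theta_{t,s}b_t$ throughout block $t$. In the mixture $b$ is uniform, so the law of an unlabeled trajectory does not depend on $\theta$. The confidence is $r=\alpha(1+\delta a\theta_{t,s})$.

An annotated pair falls in a given block and state with probability at most $1/(Td)$. Using $\mathrm{kl}(z\|z')\le(z-z')^2/(z'(1-z'))$, flipping the corresponding entry then contributes at most $32\alpha\delta^2$ to the relative entropy. The total is at most $32\mu\delta^2/T$. This is at most $1/2$ for
$$\delta=\min\Big\{\frac12,\ \sqrt{\frac H{64\mu}},\ \Big(\frac{\ell_0}{384\mu}\Big)^{1/4}\Big\}.$$
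The claim in Appendix C.2 now gives the bound.

**Independent pairs.** Take $T=H$. Each demonstrator draws one sign $b$ and plays $\theta_{h,s}b$ at step $h$. The mean of $b$ is $\delta$ for the expert and $-\alpha\delta/(1-\alpha)$ for the non-expert. Then $p$ does not depend on $\theta$, and the confidence is as above. The claim applies with $\delta=\min\{1/2,\sqrt{H/(64\mu)}\}$. ∎

### C.4 Proof of Proposition 5.3

Take $T=H$. Given the state, the expert chooses its actions independently across steps, and the non-expert always plays $0$. Then $r=\mathbf 1\{a\ne0\}$. Scores, hard labels and trajectory labels are all determined by the observed actions, so they add no information.

Flipping one entry of $\theta$ gives relative entropy
$$\Big(n+\frac mH\Big)\frac\alpha d\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{8\alpha n\delta^2}d,$$
where we used $m\le nH$ and $\delta\le1/2$. The claim in Appendix C.2 applies with $\delta=\frac14\min\{1,\sqrt{d/(\alpha n)}\}$. ∎
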